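# Cone Size and Conservatism in Distributionally Robust Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust constraints are usually rewritten or approximated as conic programs. We ask how conservative such a program must be when the size of its cones is limited. We allow every safe conic approximation of the worst-case expectation of a maximum of $L$ affine functions of a $d$-dimensional random vector, whether or not it derives from an ambiguity set. Under mean-covariance ambiguity with $L\ge2d$, any $N$ semidefinite blocks of order $b$ lose a factor $\Omega(\sqrt{d/b}/\log^{3/2}(Nd))$. For positively homogeneous losses this is tight up to the logarithm. Our main result covers cones of every polynomial size. Suppose that the ambiguity set contains typical empirical distributions of polynomially many samples from an isotropic log-concave distribution, and that $L$ is a sufficiently large polynomial in $d$. As $d\to\infty$, no polynomial number of convex cones of dimension $d^{k+1-\delta}$ can then improve on the bound implied by $k$ moments, for losses that depend on one typical direction. If $k$ is even and the ambiguity set pins down these moments, a standardized ambiguity set of Wiesemann, Kuhn and Sim attains the bound with cones of dimension $O(d^k)$. The results use no complexity-theoretic assumptions.

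**Keywords.** Distributionally robust optimization, conic approximation, extended formulations, moment problems.

## 1 Introduction

Much of the appeal of distributionally robust optimization lies in the fact that constraints of the form

$$\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\Big[\max_{l=1,\dots,L}a_l(\tilde z)\Big]\le w \tag{1}$$

can be passed to a conic solver. Here, the distribution of $\tilde z\in\mathbb R^d$ is only known to lie in an ambiguity set $\mathcal P$, and the *pieces* $a_1,\dots,a_L$ are affine functions whose coefficients depend affinely on the decisions.

Wiesemann, Kuhn and Sim [27] proposed a standard form for $\mathcal P$. It appends auxiliary random variables to $\tilde z$, places the lifted vector in conic representable confidence sets and prescribes its mean. Under a nesting condition, (1) then becomes one group of conic constraints per piece. Their aim was a form that is both expressive and tractable, with a clear preference for linear and conic-quadratic programs over semidefinite ones. Later work shares this preference and replaces covariance constraints with partial cross-moments [5] or with smaller matrix inequalities [8].

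This leaves open whether the standard form makes the best use of the cones it is given. A conic program can approximate (1) without coming from any ambiguity set. It may couple the pieces, treat them asymmetrically and use any number of auxiliary variables. Could such a program exploit a covariance matrix through conic-quadratic constraints alone? Could it exploit higher-order information through matrix inequalities no larger than those needed for the covariance matrix?

We show that in high dimensions and for many pieces, both answers are negative. Our contributions are the following.

1. For mean-covariance ambiguity, $L\ge 2d$ and positively homogeneous losses, we determine up to logarithmic factors how much is lost by using semidefinite blocks of order $b$. In particular, linear and conic-quadratic programs of polynomial size overestimate some worst-case expectation by a factor $d^{1/2-o(1)}$.

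2. We prove a lower bound for arbitrary convex cones. It applies if $\mathcal P$ contains typical empirical distributions of an isotropic log-concave distribution and $L$ is a large enough polynomial in $d$. For losses along a typical direction, polynomially many cones of dimension $d^{k+1-\delta}$ asymptotically certify no more than $k$ moments do.

3. We show that a standardized ambiguity set meets this bound whenever $\mathcal P$ pins down the relevant moments. Blocks of order $\binom{d+r}{r}$ attain the bound of $2r$ moments, and blocks of order $d^{r+1-\delta}$ cannot improve on it. In this regime the standard form is optimal among all safe conic approximations, and the exponent of the cone size is exact.

Moment-based reformulations of (1) go back to Scarf [24]. They were developed by Bertsimas and Popescu [4], Delage and Ye [11] and many others; see the survey [21]. Our upper bounds use these known constructions. Cristi, Russo and Zhang [9] study a different limitation of moment information, which arises because distinct distributions can share all their moments.

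Our lower bounds belong to the theory of extended formulations, and they start from the slack factorizations of Yannakakis [28] and of Gouveia, Parrilo and Thomas [17]. Fawzi [15] and Averkov [2] bound the block sizes needed to represent semidefinite and sum-of-squares cones exactly. Approximation by small cones is studied in [6, 16] and by Song and Parrilo [25]. The latter show that approximating the $d\times d$ semidefinite cone within a factor $C$ takes $\exp(\Omega(\min\{\sqrt{d/C},\,d/(Cb)\}))$ blocks of order $b$. This is the closest precedent for our first result, and we borrow the truncation argument of [16, 25]. Their theorems do not apply directly, since an approximation of (1) need not contain an approximation of the semidefinite cone.

The closest precedents for our main result are due to Chan, Lee, Raghavendra and Steurer [7] and to Lee, Raghavendra and Steurer [22]. They prove that standard hierarchies are optimal among polynomial-size linear and semidefinite relaxations of constraint satisfaction problems. From them we take the ideas of hiding an instance in a few random coordinates and of testing a factorization against a signed density. From the statistical query literature [13, 14] we take distributions that deviate from normality in one hidden direction, together with their Hermite analysis. The new ingredients are a localization argument that works for arbitrary cones and a Hermite estimate for an entire function space at the sharp dimension.

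Section 2 defines safe conic approximations. Section 3 treats mean-covariance ambiguity, Section 4 contains the main result, and Section 5 evaluates the bounds in an example. The proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and for the cardinality of a set, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We set $\hat z=z/|z|$, where $\hat 0$ is any fixed unit vector. The variable $G$ is standard normal. A distribution is *isotropic* if it has mean zero and identity covariance. A property holds for *typical* $x$ if the fraction of unit vectors $x\in\mathbb R^d$ that violate it tends to zero as $d\to\infty$.

## 2 Safe Conic Approximations

We regard the coefficients of $a=(a_1,\dots,a_L)$ as the decision variables. Every other affine dependence on the decisions arises from this case by adding linear equations. We denote the left-hand side of (1) by $W(a)$.

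A *conic approximation* with $L$ pieces and $N$ cones is a set

$$\mathcal R=\big\{(a,w):\ \exists u\ \text{ with }\ \alpha_0(a,w,u)=0,\ \ \alpha_i(a,w,u)\in\mathcal K_i\ \ \forall i=1,\dots,N\big\}, \tag{2}$$

where the $\alpha_i$ are affine maps and the $\mathcal K_i$ are closed convex cones. It is *safe* for $\mathcal P$ if every $(a,w)\in\mathcal R$ satisfies (1). The bound that it certifies is

$$V(a)=\inf\{w:(a,w)\in\mathcal R\}\ \ge\ W(a).$$

We do not limit the number of auxiliary variables or equations. The data in (2) may depend on $\mathcal P$ in any way, and they need not be efficiently computable.

A semidefinite cone of order $b$ has dimension $b(b+1)/2$. A conic-quadratic constraint splits into linearly many semidefinite constraints of order two [3]. Linear and conic-quadratic programs thus correspond to $b\le2$.

**Example 1 (Standardized Ambiguity Sets).** Apply Theorem 1 of [27] to any standardized ambiguity set that contains $\mathcal P$ and meets the conditions of that theorem. The result is a safe conic approximation. Its cones are dual to those in the confidence sets, and each occurs once per piece. The infimal convolution bound of [27] for overlapping confidence sets is also of the form (2). In both cases, the sizes of the cones do not depend on $L$.

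## 3 Mean-Covariance Ambiguity

We first consider the ambiguity set

$$\mathcal P=\big\{\mathbb P:\ \mathbb E_{\mathbb P}[\tilde z]=0,\ \ \mathbb E_{\mathbb P}[\tilde z\tilde z^\top]\preceq I\big\}. \tag{3}$$

Any mean and any positive definite covariance bound reduce to (3) by an affine change of variables. The usual exact reformulation has $L$ semidefinite blocks of order $d+1$.

**Theorem 1 (Small Semidefinite Blocks).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $L\ge2d$, and let $\mathcal R$ be safe for (3) and use $N\geq 1$ semidefinite cones of order at most $b$. Then there are a unit vector $x$ and pieces $a_l(z)=\pm x^\top z$ such that*

$$W(a)=1\qquad\text{and}\qquad V(a)\ \ge\ \frac{c\,\sqrt{d/b}}{\log^{3/2}(Nd)}.$$

Up to the logarithm, this is matched by splitting the coordinates into groups, a familiar device (see, e.g., [8]).

**Observation 1.** *For $b\ge2$ and $g=\lceil d/(b-1)\rceil$, there is a safe conic approximation for (3) with $gL+1$ semidefinite cones of order at most $b$ such that $V(a)\le\sqrt g\,W(a)$ whenever all pieces are linear.*

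For the loss $|x^\top z|$, the single constraint $\mathbb E_{\mathbb P}|\tilde z|^2\le d$ already yields the bound $\sqrt d$. In the worst case, a conic-quadratic program of polynomial size therefore gains only a polylogarithmic factor from knowing the entire covariance bound rather than its trace.

## 4 Optimality of the Standard Form

We now turn to cones of any polynomial size, and to ambiguity sets that may carry far more information than (3). All objects are indexed by $d$, which tends to infinity. We assume that there is a reference distribution $\mathbb Q$ on $\mathbb R^d$ with two properties.

**(C1)** $\mathbb Q$ is isotropic and satisfies the Poincaré inequality $\operatorname{Var}_{\mathbb Q}(g)\le\kappa^2\,\mathbb E_{\mathbb Q}|\nabla g|^2$ for all locally Lipschitz $g$, where $\kappa=d^{o(1)}$.

**(C2)** For some $n$ with $d\le n\le d^{O(1)}$, the empirical distribution of $n$ independent samples from $\mathbb Q$ belongs to $\mathcal P$ with probability at least $1/2$.

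Every isotropic log-concave distribution satisfies (C1) with $\kappa=O(\sqrt{\log d})$ [20]. Condition (C2) says that $\mathcal P$ does not usually reject a fresh sample from $\mathbb Q$. Some condition of this kind is needed, because (1) is a linear program if $\mathcal P$ consists of one finitely supported distribution.

### 4.1 A Lower Bound for Generic Approximations

Fix a convex piecewise affine function $f=\max_{t=1,\dots,T}f_t$ on $\mathbb R$ without redundant pieces. We study the losses $f(x^\top z)$ for unit vectors $x$. They include newsvendor costs of an aggregate demand and piecewise affine disutilities of a portfolio.

To enter such a loss into (1), we choose a list $\tau\in\{1,\dots,T\}^L$ in which every index occurs, and we set $a_l(z)=f_{\tau_l}(x^\top z)$. Let $V_f(x)$ be the maximum of $V(a)$ over all such lists. This is the bound that $\mathcal R$ guarantees for the loss, however its pieces are arranged.

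We compare $V_f(x)$ with the univariate moment bound

$$B_k(f)=\sup\big\{\mathbb E f(Y):\ \mathbb E Y^j=\mathbb E G^j\ \ \forall j=1,\dots,k\big\}.$$

Normal moments appear because under (C1), the moments of $x^\top\tilde z$ approach those of $G$ for typical $x$.

**Theorem 2 (Cone Dimension Limits Information).** *Fix $f$, integers $k,m\ge1$ and $\delta\in(0,1/2]$, and set $\gamma=\delta/(128(k+2))$. Assume (C1) and (C2). Let $\mathcal R$ be safe for $\mathcal P$, with $L$ pieces and $N$ arbitrary closed convex cones of dimension at most $D$, where*

$$D\le d^{\,k+1-\delta},\qquad N\le L^m,\qquad (n\,d^{\,k+1})^{32}\le L\le\exp(d^{\gamma}).$$

*Then for every $w<B_k(f)$, we have $V_f(x)\ge w$ for typical $x$.*

The required number of pieces does not depend on $m$. One polynomial choice of $L$ thus rules out every polynomial number of cones.

The proof places $n$ samples on $n$ randomly chosen pieces and reweights them in a way that raises the expected loss to nearly $B_k(f)$. The weights are signed, so they do not define a distribution. However, a cone of small dimension only reacts to the weights of a small set of pieces, and on those pieces it only detects $k$ moments. Each cone therefore sees weights that are indistinguishable from nonnegative ones, and $\mathcal R$ cannot exclude the inflated loss.

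### 4.2 A Matching Standardized Ambiguity Set

For an integer $r\ge1$, consider the moment confidence region

$$\mathcal P_{2r}=\big\{\mathbb P:\ \big|\mathbb E_{\mathbb P}[\tilde z^{\otimes j}]-\mathbb E_{\mathbb Q}[\tilde z^{\otimes j}]\big|\le1/d\ \ \forall j=1,\dots,2r\big\}.$$

We enclose it in a standardized ambiguity set by introducing one auxiliary random variable per monomial and requiring the resulting moment matrix to be positive semidefinite almost surely. Dualizing as in [27] gives the system

$$q(z)=\sum_{j=0}^{2r}\langle U_j,z^{\otimes j}\rangle,\qquad \mathbb E_{\mathbb Q}[q(\tilde z)]+\frac1d\sum_{j=1}^{2r}|U_j|\le w,\qquad q-a_l\ \text{is a sum of squares}\ \ \forall l, \tag{4}$$

whose auxiliary variables include the tensors $U_j$. It has $L$ semidefinite blocks of order $\binom{d+r}{r}$ and $d^{O(1)}$ blocks of order at most two.

**Theorem 3 (Optimality of the Standard Form).** *Fix $f$, $r\ge1$ and $\delta\in(0,1/2]$, and assume (C1).*

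*(i) For large $d$, the set $\mathcal P_{2r}$ satisfies (C2) with $n=d^{2r+3}$.*

*(ii) For every $L$, the system (4) is safe for every $\mathcal P\subseteq\mathcal P_{2r}$. For every $w>B_{2r}(f)$, it achieves $V_f(x)\le w$ for typical $x$.*

*(iii) Let $\mathcal P$ satisfy (C2), and let $(n\,d^{2r+2})^{32}\le L\le d^{O(1)}$. Let $\mathcal R$ be safe for $\mathcal P$ and use $d^{O(1)}$ semidefinite cones of order at most $d^{\,r+1-\delta}$. For every $w<B_{2r}(f)$, it has $V_f(x)\ge w$ for typical $x$.*

Consider, for instance, $\mathcal P=\mathcal P_{2r'}$ with $r'$ much larger than $r$. This set nearly fixes the first $2r'$ moments. Yet under the conditions of (iii), the additional information is asymptotically worthless as long as the blocks have order at most $d^{r+1-\delta}$. It is then optimal to discard it and to use (4).

**Remark 1 (Scope).** Theorem 2 needs many pieces, and we have not optimized the exponent 32. For arbitrary cones, $L$ must be large relative to $D$, because the feasible set of (1) is itself a closed convex cone of dimension $L(d+1)+1$. We do not know whether an analogous result holds for semidefinite blocks whose order is comparable to $L$.

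**Remark 2 (Repeated Pieces).** The hard instances repeat pieces, but this is inessential. If $V$ is finite everywhere, then it is convex and hence continuous. Choose distinct points $\zeta_l$ at which $a_l$ is active, and add $\theta(2\zeta_l^\top z-|\zeta_l|^2)$ to $a_l(z)$. For $\theta>0$ no piece is redundant, and for small $\theta$ the certified bound is almost unchanged.

## 5 Example: The Mean Absolute Deviation

Let $f(y)=|y|$. For typical $x$, the expected loss under $\mathbb Q$ tends to $\sqrt{2/\pi}\approx0.798$.

**Proposition 1.** *For $f(y)=|y|$ we have $B_1=\infty$, $B_2=\dots=B_5=1$ and $B_6=B_7\approx0.888$. Moreover, $B_k\ge\sqrt{2/\pi}+c/k$ for all $k$ and an absolute constant $c>0$.*

Table 1 shows the consequences. Improving on the mean-covariance bound by any fixed amount requires blocks of order $d^{3-o(1)}$. Coming within $\epsilon$ of the true expected loss requires cones of dimension $d^{\Omega(1/\epsilon)}$, whatever their type.

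| Admissible order of the semidefinite blocks | Best certified bound as $d\to\infty$ |
|---|---|
| at most $d^{1-\delta}$ (includes conic-quadratic programs) | $\infty$ |
| from $d+1$ to $d^{3-\delta}$ | $1$ |
| from $\binom{d+3}{3}$ to $d^{4-\delta}$ | $0.888$ |

**Table 1.** Best value of $V_f(x)$ for typical $x$ with polynomially many blocks. We assume (C1), (C2) and $\mathcal P\subseteq\mathcal P_6$, and that $L$ is a sufficiently large polynomial in $d$.

The first row covers all polynomial-size standardized ambiguity sets that satisfy (C2) and are built from the linear and conic-quadratic indicators of [27]. These include mean absolute deviations, semi-variances and Huber losses in arbitrary directions.

## Appendix A: Proofs

We use the following known facts.

**(F1)** A matrix $Z$ with at most $b$ rows and columns and independent standard normal entries satisfies $\Pr(\|Z\|>2\sqrt b+t)\le e^{-t^2/2}$ [10].

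**(F2)** For fixed $d_1\times d_2$ matrices $C_l$ and independent uniform signs $\epsilon_l$, we have $\Pr(\|\sum_l\epsilon_lC_l\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$, where $v=\max\{\|\sum_lC_lC_l^\top\|,\|\sum_lC_l^\top C_l\|\}$ [26, Theorem 4.1.1].

**(F3)** A polynomial $Y$ of degree $j$ in independent normal variables satisfies $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$ for $p\ge2$, as well as $\|Y\|_2\le3^j\|Y\|_1$ [23, Chapters 9 and 11].

**(F4)** Let the $\tau_l$ be independent with a finite distribution whose smallest probability is $\pi_{\min}$. Let $Y_S$ depend only on $(\tau_l)_{l\in S}$ and have mean zero in each of these variables separately. Then $\|\sum_SY_S\|_p^2\le\sum_S(p/\pi_{\min})^{|S|}\|Y_S\|_2^2$ for $p\ge2$ [23, Chapter 10].

**(F5)** $B_k(f)=\inf\{\mathbb Eq(G):\ q\ge f,\ q\text{ a polynomial of degree at most }k\}$. This is moment duality [19], which applies because the normal moments lie in the interior of the moment cone.

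The lower bounds are trivial if $\mathcal R$ is empty, so we assume that it is not. We begin with a version of the factorization theorem of [17, 28].

**Lemma 1.** *Let $g_\omega$, $\omega\in\Omega_0$, be a measurable family of affine functions that are nonnegative on $\mathcal R$. There are measurable maps $\beta_0,\dots,\beta_N$ such that every $\xi=(a,w,u)$ feasible in (2) satisfies*

$$g_\omega(a,w)=\beta_0(\omega)+\sum_{i=1}^N\langle\beta_i(\omega),\alpha_i(\xi)\rangle, \tag{5}$$

*where all $N+1$ terms are nonnegative. If the $\mathcal K_i$ are semidefinite cones, then after lowering their orders we may assume that $\beta_i\succeq0$ and that $\alpha_i(\xi^\circ)\succ0$ for some feasible $\xi^\circ$.*

**Proof.** Take $\xi^\circ$ in the relative interior of the feasible set, and let $\mathcal F_i$ be the smallest face of $\mathcal K_i$ that contains $\alpha_i(\xi^\circ)$. Then $\alpha_i(\xi)\in\mathcal F_i$ for all feasible $\xi$, and $\alpha_i(\xi^\circ)$ lies in the relative interior of $\mathcal F_i$. Replace $\mathcal K_i$ with $\mathcal F_i$, regarded as a cone in its own span. Slater's condition now holds. Conic duality for the minimization of $g_\omega$ gives (5) with $\beta_0\ge0$ and $\beta_i\in\mathcal F_i^*$. Faces of semidefinite cones are again semidefinite cones.

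We select the multiplier of least norm. It is the pointwise limit of the solutions of quadratic penalty problems, which depend continuously on $g_\omega$. Hence it is measurable. $\square$

**Proof of Theorem 1.** Since $V\ge W$, we may assume that $d\ge6$ and $b\le d$. Set $s=\log(Nd)$. Below, $C$ denotes absolute constants.

Let $Z$ be a $d\times d$ standard normal matrix with rows $z_l$, and let $\Omega_0=\{\|Z\|\le3\sqrt d\}$. On $\Omega_0$, the uniform distribution on the points $\pm z_l/3$ belongs to (3). Hence

$$g_Z(a,w)=w-\frac1{2d}\sum_{l=1}^d\big[a_l(z_l/3)+a_{d+l}(-z_l/3)\big]$$

is nonnegative on $\mathcal R$. Apply Lemma 1, regard $\beta_0$ as a block of order one, and set all $\beta_i$ to zero outside $\Omega_0$. Evaluating (5) at $\xi^\circ$ shows that each $\beta_i$ is integrable. After restricting to the range of $\mathbb E\beta_i$ and applying a congruence, we may assume that $\mathbb E\beta_i=I$.

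Let $\Lambda=100(N+1)b$, and let $\Omega$ be the subset of $\Omega_0$ on which $\operatorname{tr}\beta_i(\pm Z)\le\Lambda$ for all $i$. This set is symmetric, and $\Pr(\Omega^c)\le e^{-3}+1/50\le1/12$ by (F1) and Markov's inequality.

Fix $i$, and write $\beta=\beta_i1_\Omega$ and $B_{lj}=\mathbb E[\beta Z_{lj}]$. We use the following elementary bound. If $\mathbb E|h|\le1$, $|h|\le\Lambda$, and $\zeta\ge0$ satisfies $\Pr(\zeta>\zeta_0+t)\le2e^{-t^2/2}$ for all $t\geq 0$, then

$$\mathbb E[|h|\zeta]\le\zeta_0+t+\Lambda\int_t^\infty2e^{-u^2/2}\,du\le\zeta_0+C\sqrt s\qquad\text{for }t=\sqrt{2\log\Lambda}. \tag{6}$$

For unit vectors $v$ and $v'$, the function $h=v'^\top\beta v$ meets these requirements by the Cauchy–Schwarz inequality. Applying (6) to $\zeta=|\langle U,Z\rangle|$ for all $U$ with $|U|=1$ gives $\sum_{l,j}(v'^\top B_{lj}v)^2\le Cs$. We let $v'$ run through an orthonormal basis and obtain

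$$\Big\|\sum_{l,j}B_{lj}^2\Big\|\le Cbs. \tag{7}$$

Next, let $P,P'\in\mathbb R^{d\times b}$ have rows $p_l,p'_j$ and satisfy $|P|=|P'|=1$. Let $\Pi,\Pi'$ project onto their column spaces. Then

$$\sum_{l,j}p_l^\top B_{lj}p'_j=\mathbb E\big\langle P\beta^{1/2},ZP'\beta^{1/2}\big\rangle\le\mathbb E\Big[\|\Pi Z\Pi'\|\cdot|P\beta^{1/2}|\,|P'\beta^{1/2}|\Big]\le2\sqrt b+C\sqrt s. \tag{8}$$

The last step uses (F1) and (6) with $h=|P\beta^{1/2}|\,|P'\beta^{1/2}|$.

Draw $\epsilon\in\{\pm1\}^d$ and $x\in\{\pm d^{-1/2}\}^d$ uniformly and independently. Let $C_l$ be the $bd\times b$ matrix that stacks $B_{l1},\dots,B_{ld}$. By (7) and (8), the parameter $v$ in (F2) is at most $Cbs$. Except with probability $1/(4(N+1))$, we thus have

$$\Big\|\sum_j\Big(\sum_l\epsilon_lB_{lj}\Big)^2\Big\|=\Big\|\sum_l\epsilon_lC_l\Big\|^2\le Cbs^2 .$$

We apply (F2) once more, now in $x$, and take a union bound over $i$. This shows that for some $(\epsilon,x)$, the variable $Y=\epsilon^\top Zx$ satisfies

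$$\big\|\mathbb E[\beta_i\,Y\,1_\Omega]\big\|\le\eta:=Cs^{3/2}\sqrt{b/d}\qquad\forall i=0,\dots,N. \tag{9}$$

Set $a_l(z)=-a_{d+l}(z)=\epsilon_lx^\top z$ for $l\le d$, and $a_l(z)=x^\top z$ for $l>2d$. The loss is $|x^\top z|$, so $W(a)=1$. Suppose that $(a,w)\in\mathcal R$. Then $g_Z(a,w)=w-Y/(3d)$. Since $\alpha_i(\xi)\succeq0$ and $\mathbb E\beta_i=I$, the relations (5) and (9) imply that

$$\big|\mathbb E[g_Z\,Y1_\Omega]\big|\le\eta\,\mathbb E[g_Z1_{\Omega_0}]\le\eta w .$$

By symmetry of $\Omega$, the left-hand side equals $\mathbb E[Y^21_\Omega]/(3d)$. As $Y$ is normal with variance $d$, we have $\mathbb E[Y^21_{\Omega^c}]\le(3d^2/12)^{1/2}=d/2$. Hence $w\ge1/(6\eta)$. $\square$

**Proof of Observation 1.** By moment duality, $W(a)$ is the infimum of $\theta+\operatorname{tr}\Gamma$ over all quadratics $\theta+\lambda^\top z+z^\top\Gamma z$ that majorize every $a_l$. Partition the coordinates into $g$ groups of size at most $b-1$, and require $\Gamma$ to be block diagonal. After splitting the constant term, each majorization constraint becomes $g$ matrix inequalities of order at most $b$.

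If the pieces are linear and $(\theta,\lambda,\Gamma)$ is feasible, then so is $(\sqrt g\,\theta,\lambda,\Gamma/\sqrt g)$. The block diagonal part $\Gamma'$ of $\Gamma\succeq 0$ satisfies $\Gamma\preceq g\Gamma'$. Hence $(\sqrt g\,\theta,\lambda,\sqrt g\,\Gamma')$ is feasible, with value $\sqrt g(\theta+\operatorname{tr}\Gamma)$. $\square$

The proof of Theorem 2 rests on three further lemmas. The first is a standard consequence of the Poincaré inequality (compare [1]). We write $z,z'$ for independent samples from $\mathbb Q$. All their moments are finite [18], and isotropy implies $\kappa\geq 1$.

**Lemma 2.** *Assume (C1), and let $p\ge2$ be a power of two. Every scalar or vector-valued polynomial $g$ of degree at most $j$ satisfies*

$$\|g\|_p^2\le\sum_{i=0}^j(\kappa p)^{2i}\,|\mathbb E\nabla^ig|^2 .$$

*Moreover, $\|z\|_p\le\kappa p\sqrt d$, $\ \|z^\top z'\|_p\le(\kappa p)^2\sqrt d\ $ and $\ \big\||z|^2-d\big\|_p\le2(\kappa p)^2\sqrt d$.*

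**Proof.** Apply the Poincaré inequality to $|g|^{p/2}$, use Hölder's inequality and divide by $\|g\|_p^{p-2}$. This gives $\|g\|_p^2\le\|g\|_{p/2}^2+(\kappa p/2)^2\|\nabla g\|_p^2$. We iterate down to the exponent two and use $\|g\|_2^2\le|\mathbb Eg|^2+\kappa^2\|\nabla g\|_2^2$ to obtain

$$\|g\|_p^2\le|\mathbb Eg|^2+(\kappa p)^2\|\nabla g\|_p^2.$$

The first claim follows by induction on the degree. The others are special cases, where for $z^\top z'$ we first condition on $z'$. $\square$

The next lemma shows that a function space of dimension $d^{k+1-\delta}$ detects only $k$ moments in a random direction. From now on, $X$ is a standard normal vector in $\mathbb R^d$.

**Lemma 3.** *Assume (C1), and let $k,\delta,\gamma$ be as in Theorem 2. Fix a measurable $\varphi:\mathbb R\to[-R,R]$ with $\mathbb E[\varphi(G)G^j]=0$ for $j=0,\dots,k$. For all large $d$, every subspace $\mathcal H\subseteq L^\infty(\mathbb Q)$ of dimension $D\le d^{k+1-\delta}$ satisfies*

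$$\Pr_X\Big(\sup_{h\in\mathcal B}\big|\mathbb E_z[h(z)\,\varphi(X^\top\hat z)]\big|>d^{-\delta/5}\Big)\le2\exp(-d^{2\gamma}),$$

*where $\mathcal B=\{h\in\mathcal H:\|h\|_1\le1,\ \|h\|_\infty\le\exp(d^{2\gamma})\}$.*

**Proof.** Let $p$ be a power of two with $d^{2\gamma}\le p<2d^{2\gamma}$. Set $j_0=8(k+2)$, so that $2\gamma=\delta/(8j_0)$.

By Lemma 2 and Markov's inequality, the event $|z|^2<d/4$ has probability at most $d^{-p/4}$. It contributes at most $Re^pd^{-p/4}$ to the supremum. We may therefore assume that all $h\in\mathcal H$ vanish on this event. Note also that $\|h\|_{p/(p-1)}\le\|h\|_\infty^{1/p}\le e$ for $h\in\mathcal B$.

Expand $\varphi=\sum_{j>k}\varphi_jH_j$ in orthonormal Hermite polynomials, where $\sum_j\varphi_j^2\le R^2$. We have $H_j(X^\top\hat z)=\langle\hat z^{\otimes j},\mathbf H_j(X)\rangle$ for the Hermite tensor $\mathbf H_j$. For a symmetric tensor $U$, the polynomial $\langle U,\mathbf H_j(X)\rangle$ has degree $j$ and $L^2$ norm $|U|$, and polynomials belonging to different $j$ are orthogonal. Thus

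$$\mathbb E_z[h(z)\varphi(X^\top\hat z)]=\sum_{j>k}\varphi_j\langle T_jh,\mathbf H_j(X)\rangle,\qquad\text{where }T_jh=\mathbb E[h(z)\hat z^{\otimes j}]. \tag{10}$$

Suppose that $T_j\mathcal B$ lies in a centered ellipsoid with orthonormal axes $U_i$ and semi-axis lengths $s_i$. Then $S_j:=\sup_{h\in\mathcal B}|\langle T_jh,\mathbf H_j(X)\rangle|$ satisfies $S_j^2\le\sum_is_i^2\langle U_i,\mathbf H_j(X)\rangle^2$. The triangle inequality in $L^{p/2}$ and (F3) give

$$\|S_j\|_p^2\le p^{\,j}\sum_is_i^2. \tag{11}$$

*Degrees $k<j\le j_0$.* Let $M_i=\mathbb E[z^{\otimes i}]$, and let $C_iU$ be the contraction of a symmetric $j$-tensor $U$ with $M_{j-i}$. Then $\mathbb E\nabla^i\langle U,z^{\otimes j}\rangle=\frac{j!}{(j-i)!}C_iU$. Since $|z|\ge\sqrt d/2$ wherever $h\ne0$, Hölder's inequality and Lemma 2 yield

$$\langle U,T_jh\rangle^2\le e^24^jd^{-j}\big\|\langle U,z^{\otimes j}\rangle\big\|_p^2\le p^{2j}d^{-j+o(1)}\langle U,\Sigma U\rangle,\qquad\text{where }\Sigma=\sum_{i=0}^jC_i^*C_i .$$

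Here $C_j$ is the identity. For $i<j$, Lemma 2 gives

$$\operatorname{tr}C_i^*C_i\le d^i|M_{j-i}|^2=d^i\,\mathbb E(z^\top z')^{j-i}\le d^{\,j-1/2+o(1)}.$$

The compression of $\Sigma$ to the subspace $T_j\mathcal H$ thus has trace at most $D+d^{j-1/2+o(1)}\le d^{j-\delta+o(1)}$. Hence $T_j\mathcal B$ lies in an ellipsoid within this subspace with $\sum_is_i^2\le p^{2j}d^{-\delta+o(1)}$. By (11),

$$\|S_j\|_p\le p^{3j_0/2}d^{-\delta/2+o(1)}=d^{-5\delta/16+o(1)}.$$

*Degrees $j_0<j\le p$.* Hölder's inequality and Lemma 2, applied with the exponent $p^2$, give

$$|T_jh|^2\le\mathbb E\big[|h(z)h(z')|\,|\hat z^\top\hat z'|^j\big]\le e^2\big(4\|z^\top z'\|_{p^2}/d\big)^j\le e^2d^{-j/4}. \tag{12}$$

So $T_j\mathcal B$ lies in a ball of dimension at most $D$, and (11) gives $\|S_j\|_p\le e\sqrt D\,p^{j/2}d^{-j/8}\le e\,d^{(k+1)/2-j/16}$. These bounds sum to $O(d^{-1/2})$.

*Degrees $j>p$.* Since $|\hat z^\top\hat z'|\le1$, the middle term in (12) is at most $e^2d^{-p/4}$. The tail of the series (10) is a linear map from $\mathcal H$ to $L^2$ that sends $\mathcal B$ into a ball of radius $Re\,d^{-p/8}$. Expanding in an orthonormal basis of its range, we see that its supremum over $\mathcal B$ has $L^2$ norm at most $Re\sqrt D\,d^{-p/8}$.

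We apply Markov's inequality with exponent $p$ to the degrees $j\le p$, and with exponent two to the tail. For large $d$, each part exceeds $d^{-\delta/5}/3$ with probability at most $e^{-p}$. The event discarded at the start contributes less than $d^{-\delta/5}/3$. $\square$

**Lemma 4.** *If $k\ge1$ and $w<B_k(f)$, then there is a bounded measurable $\psi>0$ with $\mathbb E[\psi(G)G^j]=\mathbb EG^j$ for $j=0,\dots,k$ and $\mathbb E[\psi(G)f(G)]>w$.*

**Proof.** Take $Y$ with the first $k$ normal moments and $\mathbb Ef(Y)>w$. Fix $\theta\in(0,1)$ with $(1-\theta)\mathbb Ef(Y)+\theta\,\mathbb Ef(G)>w$. Condition $Y$ on $|Y|\le M$ and add independent uniform noise on $[-1/M,1/M]$. The result $Y_M$ has a bounded density $\psi_M$ relative to $G$. As $M\to\infty$, its first $k$ moments and its expected loss converge to those of $Y$.

Let $q_M$ be the polynomial of degree at most $k$ with

$$\mathbb E\big[q_M(G)G^j1_{|G|\le1}\big]=(1-\theta)(\mathbb EG^j-\mathbb EY_M^j)\qquad\forall j=0,\dots,k.$$

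Then $q_M\to0$ uniformly on $[-1,1]$. For large $M$, we can take $\psi=(1-\theta)\psi_M+\theta+q_M1_{[-1,1]}$. $\square$

**Proof of Theorem 2.** We reserve $T$ pieces for one copy each of $f_1,\dots,f_T$, and from now on $L$ counts the remaining pieces. Every list for the remaining pieces is then admissible. Set $D=\lfloor d^{k+1-\delta}\rfloor$. After increasing $m$ by one, we have for large $d$ that

$$nD\le L^{1/32}\qquad\text{and}\qquad4(N+1)D\le\Lambda:=L^m\le\exp(d^{2\gamma}).$$

*Step 1: Decomposing the slack.* Let $\omega=(A,z_1,\dots,z_L)$, where $A$ is a uniformly random $n$-element subset of $\{1,\dots,L\}$ and the $z_l$ are samples from $\mathbb Q$, all independent. Let $\Omega_0$ be the event that the empirical distribution of $(z_l)_{l\in A}$ belongs to $\mathcal P$. By (C2), $\Pr(\Omega_0)\ge1/2$. For $\omega\in\Omega_0$, safety implies that

$$g_\omega(a,w')=w'-\frac1n\sum_{l\in A}a_l(z_l)\ \ge\ 0\qquad\forall(a,w')\in\mathcal R.$$

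Apply Lemma 1, and extend all functions by zero outside $\Omega_0$. For $i\ge1$, let $\mathcal H_i$ be the span of the functions $\langle\beta_i,\alpha_i(\xi)\rangle$ with $\xi$ feasible. Let $\mathcal H_0$ be the span of $\beta_0$ and $1_{\Omega_0}$. By (5), these are subspaces of $L^1$ of dimension at most $D$, and

$$V(a)<w\quad\Longrightarrow\quad g_\omega(a,w)1_{\Omega_0}=\sum_{i=0}^Nh_i(\omega)\ \text{ for some nonnegative }h_i\in\mathcal H_i. \tag{13}$$

By Auerbach's lemma, $\mathcal H_i$ has a basis $(e_{ij})_j$ with $\|e_{ij}\|_1=1$ in which all coefficients of any $h\in\mathcal H_i$ are bounded by $\|h\|_1$. Let $\Omega$ be the subset of $\Omega_0$ on which $\sum_j|e_{ij}|\le\Lambda$ for all $i$. Markov's inequality gives $\Pr(\Omega)\ge1/4$. The functions $F_i=1_\Omega\sum_j|e_{ij}|$ satisfy

$$F_i\le\Lambda,\qquad\mathbb EF_i\le D,\qquad|h|1_\Omega\le\|h\|_1F_i\quad\forall h\in\mathcal H_i .$$

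*Step 2: A signed weight.* Take $\psi$ from Lemma 4, and set $\varphi=\psi-1$ and $w^*=\mathbb E[\psi(G)f(G)]>w$. Partition $\mathbb R$ into intervals $I_t$ on which $f=f_t$. Define

$$\pi_t=\mathbb E[\psi(G)1_{I_t}(G)]>0,\qquad\rho(y,t)=\psi(y)1_{I_t}(y)/\pi_t,\qquad\sigma(y,t)=\rho(y,t)-\psi(y).$$

Then $\rho=1+\sigma+\varphi\ge0$, and $\sum_t\pi_t\sigma(y,t)=0$ for every $y$. Let the constant $R\ge1$ bound $\rho$, $|\sigma|$, $|1+\sigma|$ and $|\varphi|$.

Draw $X$ and $\tau_1,\dots,\tau_L\sim\pi$ independently of each other and of $\omega$. Set $y_l=X^\top\hat z_l$ and

$$\Phi=\prod_{l\in A}\big(1+\sigma(y_l,\tau_l)\big).$$

This weight can be negative. For each $i$, we compare it with a nonnegative weight. For $S\subseteq\{1,\dots,L\}$, let $\mu_i(S)=\mathbb E[F_i1_{S\subseteq A}]$. Define

$$J_i=\{l:\mu_i(\{l\})\ge L^{-1/4}\},\qquad\Phi_i=\prod_{l\in A\cap J_i}\big(1+\sigma(y_l,\tau_l)\big),\qquad\Psi_i=\prod_{l\in A\cap J_i}\rho(y_l,\tau_l)\ge0,$$

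as well as

$$\eta(X,\tau)=\max_i\ \sup\big\{\big|\mathbb E_\omega[h1_\Omega(\Phi-\Psi_i)]\big|:\ h\in\mathcal H_i,\ \|h\|_1\le1\big\}.$$

Steps 3 and 4 show that $\mathbb E\eta\to0$.

We first record a counting bound. Since $\sum_l\mu_i(\{l\})\le nD$, we have $|J_i|\le L^{9/32}$. A fixed set of $j$ indices lies in $A$ with probability at most $(n/L)^j$. Let $K$ be either $|A\cap J_i|$ or $|A\cap A'|$, where $A'$ is an independent copy of $A$. In both cases $\Pr(K\ge j)\le L^{-j/2}$. With $t_0=4m+4$, every constant $\zeta\ge1$ therefore satisfies

$$\Lambda^2\,\mathbb E\big[\zeta^K1_{K>t_0}\big]=O(L^{-2}). \tag{14}$$

*Step 3: Replacing $\Phi$ with $\Phi_i$.* Fix $X$, an index $i$ and a basis function $e_{ij}$. Expanding the products gives

$$\Delta_{ij}(\tau):=\mathbb E_\omega[e_{ij}1_\Omega(\Phi-\Phi_i)]=\sum_{S\not\subseteq J_i}\mathbb E_\omega\Big[e_{ij}1_\Omega1_{S\subseteq A}\prod_{l\in S}\sigma(y_l,\tau_l)\Big].$$

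The term indexed by $S$ depends only on $(\tau_l)_{l\in S}$ and has mean zero in each of these variables. It is bounded by $R^{|S|}\mu_i(S)$. Set $p=64m$ and $\zeta=R^2p/\pi_{\min}$, and let primes refer to an independent copy of $\omega$. By (F4),

$$\|\Delta_{ij}\|_p^2\le\sum_{S\not\subseteq J_i}\zeta^{|S|}\mu_i(S)^2\le\mathbb E\Big[F_iF_i'\,(1+\zeta)^{|A\cap A'|}\,1_{A\cap A'\not\subseteq J_i}\Big].$$

By (14), the event $|A\cap A'|>t_0$ contributes $O(L^{-2})$. Its complement contributes at most

$$(1+\zeta)^{t_0}\sum_{l\notin J_i}\mu_i(\{l\})^2\le(1+\zeta)^{t_0}L^{-1/4}nD=O(L^{-1/8}).$$

Thus $\|\Delta_{ij}\|_p=O(L^{-1/16})$ uniformly in $X$, $i$ and $j$. It follows that

$$\mathbb E_\tau\max_i\sum_j|\Delta_{ij}|\le(N+1)^{1/p}\,D\cdot O(L^{-1/16})=O(L^{-1/64}).$$

By the choice of the basis, this bounds the expected error of replacing $\Phi$ with $\Phi_i$ in $\eta$.

*Step 4: Replacing $\Phi_i$ with $\Psi_i$.* Let $h\in\mathcal H_i$ with $\|h\|_1\le1$. By (14), the event $|A\cap J_i|>t_0$ contributes $O(L^{-2})$ to $\mathbb E_\omega[h1_\Omega(\Psi_i-\Phi_i)]$. On its complement, we exchange the factors one at a time and obtain

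$$\Psi_i-\Phi_i=\sum_{l\in A\cap J_i}\varphi(y_l)\,U_l,$$

where $|U_l|\le R^{t_0}$ and $U_l$ does not depend on $z_l$.

Fix $l$, the set $A$ and all samples other than $z_l$. As functions of $z_l$, the elements of $1_\Omega\mathcal H_i$ form a subspace of $L^\infty(\mathbb Q)$ of dimension at most $D$ that does not depend on $X$. Let $E_{il}$ be the exceptional event of Lemma 3 for this subspace. We divide $h1_\Omega$ by $\max\{1,\mathbb E_{z_l}|h1_\Omega|\}$ to place it in $\mathcal B$, and we find that

$$\big|\mathbb E_{z_l}[h1_\Omega\,\varphi(y_l)]\big|\le d^{-\delta/5}\big(1+\mathbb E_{z_l}|h|\big)+R\Lambda\,1_{E_{il}}.$$

Summing over the at most $t_0$ indices in $A\cap J_i$ and integrating gives

$$\big|\mathbb E_\omega[h1_\Omega(\Psi_i-\Phi_i)]\big|\le2t_0R^{t_0}d^{-\delta/5}+R^{t_0+1}\Lambda\sum_{i'=0}^N\sum_{l=1}^L\Pr_\omega(E_{i'l})+O(L^{-2}).$$

The right-hand side does not depend on $h$, $i$ or $\tau$. By Lemma 3 and Fubini's theorem, the expectation over $X$ of its middle term is $O(L^{2m+1}\exp(-d^{2\gamma}))$. This tends to zero because $L\le\exp(d^\gamma)$. Together with Step 3, we conclude that $\mathbb E\eta\to0$.

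*Step 5: Conclusion.* Set $x=X/|X|$ and $a_l(z)=f_{\tau_l}(x^\top z)$, and let $\mathcal X$ be the event that $V_f(x)<w$. On $\mathcal X$, the decomposition (13) holds for every $\tau$. Since $h_i\ge0$ and $\Psi_i\ge0$, we have

$$\mathbb E_\omega\big[g_\omega(a,w)1_\Omega\Phi\big]\ \ge\ -\eta\sum_i\mathbb Eh_i\ =\ -\eta\,\mathbb E_\omega\big[g_\omega(a,w)1_{\Omega_0}\big]\ \ge\ -C\eta. \tag{15}$$

The constant $C$ depends only on $f$ and $w$, because $\mathbb E|x^\top z|\le1$.

We now average over $\tau$. Each factor of $\Phi$ has mean one, so

$$\mathbb E_\tau\big[g_\omega(a,w)\Phi\big]=w-\frac1n\sum_{l\in A}\sum_t\pi_t\big(1+\sigma(y_l,t)\big)f_t(x^\top z_l).$$

Since $x$ is independent of $|X|$, Lemma 2 gives $\mathbb E|x^\top z_l-y_l|\le d^{-1/2}\,\mathbb E\big||z_l|-|X|\big|=o(1)$. Up to an error $o(1)$ in $L^1$, the last display therefore equals $w-\frac1n\sum_{l\in A}\bar f(y_l)$, where

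$$\bar f(y)=\sum_t\pi_t\big(\rho(y,t)-\varphi(y)\big)f_t(y)=\psi(y)f(y)-\varphi(y)\sum_t\pi_tf_t(y).$$

The function $\varphi$ is orthogonal to affine functions, so $\mathbb E\bar f(G)=w^*$.

Given $\omega$, the $y_l$ are standard normal with correlations $\hat z_l^\top\hat z_{l'}$. The Hermite expansion shows that the covariance of $\bar f(y_l)$ and $\bar f(y_{l'})$ is at most $|\hat z_l^\top\hat z_{l'}|\operatorname{Var}\bar f(G)$ in absolute value. We have $n\to\infty$, and $\mathbb E|\hat z^\top\hat z'|\to0$ by Lemma 2. Hence $\frac1n\sum_{l\in A}\bar f(y_l)\to w^*$ in $L^2$.

Finally, we multiply (15) by $1_{\mathcal X}$ and take expectations. This yields

$$\Pr(\mathcal X)\,\Pr(\Omega)\,(w-w^*)\ \ge\ -o(1).$$

Since $\Pr(\Omega)\ge1/4$ and $w<w^*$, it follows that $\Pr(\mathcal X)\to0$. $\square$

**Proof of Theorem 3.** (i) By Lemma 2, the empirical moment tensor of order $j\le2r$ has mean squared error at most $\mathbb E|z|^{2j}/n\le d^{-3+o(1)}$. Markov's inequality proves the claim.

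(ii) If (4) holds and $\mathbb P\in\mathcal P_{2r}$, then $\mathbb E_{\mathbb P}[\max_la_l]\le\mathbb E_{\mathbb P}[q]\le w$. The system is thus safe.

Let $w>B_{2r}(f)$. By (F5), there is a univariate polynomial $q_0\ge f$ of degree at most $2r$ with $\mathbb Eq_0(G)<w$. Each $q_0-f_t$ is nonnegative on $\mathbb R$ and hence a sum of squares. The choice $q(z)=q_0(x^\top z)$ shows that

$$V_f(x)\le\mathbb E_{\mathbb Q}[q_0(x^\top\tilde z)]+O(1/d).$$

It remains to show that $\mathbb E_z(x^\top z)^j\to\mathbb EG^j$ in probability, for which we follow [12]. Let $Y=\mathbb E_z(X^\top z/\sqrt d)^j$. Its mean is $\mathbb EG^j\cdot\mathbb E(|z|^2/d)^{j/2}$, which tends to $\mathbb EG^j$ by Lemma 2. The covariance bound from Step 5 and Lemma 2 give

$$\operatorname{Var}Y\le\mathbb EG^{2j}\cdot d^{-j}\,\mathbb E\big[|z^\top z'|\,(|z||z'|)^{j-1}\big]=d^{-1/2+o(1)}.$$

Since $|X|/\sqrt d\to1$ in probability, the claim follows.

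(iii) The cones have dimension at most $d^{2r+2-\delta}$, so Theorem 2 applies with $k=2r+1$. No polynomial of odd degree $2r+1\ge3$ majorizes $f$. Hence (F5) gives $B_{2r+1}(f)=B_{2r}(f)$. $\square$

**Proof of Proposition 1.** Symmetric two-point distributions show that $B_1=\infty$. The inequality $|y|\le(1+y^2)/2$ gives $B_2\le1$. Now let $Y$ be symmetric, with $Y^2=1+2/\theta$ with probability $\theta^2/(2+\theta^2)$ and $Y^2=1-\theta$ otherwise. Its first five moments are normal, and $\mathbb E|Y|\to1$ as $\theta\downarrow0$. Thus $B_5\ge1$.

The four-point Gauss–Hermite rule places mass $(3\pm\sqrt6)/12$ on each of the two points with $y^2=3\mp\sqrt6$. It matches seven normal moments and has $\mathbb E|Y|\approx0.888$. Let $q$ be the cubic that interpolates $\sqrt s$ and its derivative at $s=3\pm\sqrt6$. The fourth derivative of $\sqrt s$ is negative, so $q(y^2)\ge|y|$, with equality at the four points. The rule is therefore optimal for $k=6$ and $k=7$.

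For the last claim, let $q\ge|y|$ have degree at most $k$, and set $\lambda=\sqrt{20k}$. Since $\mathbb E[H_j(G)e^{\mathrm i\lambda G}]=(\mathrm i\lambda)^je^{-\lambda^2/2}/\sqrt{j!}$, the projection of $\cos(\lambda y)$ onto the polynomials of degree at most $k$ has squared norm at most

$$e^{-20k}\sum_{j\le k}\frac{(20k)^j}{j!}\le e^{-20k}(20e)^k\le e^{-16k}.$$

By (F3), $|\mathbb E[q(G)\cos\lambda G]|\le3^ke^{-8k}\,\mathbb Eq(G)\le e^{-6k}\,\mathbb Eq(G)$. Integration by parts gives $\mathbb E[|G|\cos\lambda G]=-\sqrt{2/\pi}\,\lambda^{-2}+O(\lambda^{-4})$. Hence

$$(1+e^{-6k})\,\mathbb Eq(G)\ \ge\ \mathbb E\big[q(G)(1-\cos\lambda G)\big]\ \ge\ \mathbb E\big[|G|(1-\cos\lambda G)\big]=\sqrt{2/\pi}\,\Big(1+\frac1{20k}\Big)+O(k^{-2}).$$

By (F5), this proves the claim for large $k$. Since $B_k$ is nonincreasing in $k$, it holds for all $k$ after decreasing $c$. $\square$
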